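# The Cross-Validated Bernstein Estimator for Tail Dependent Copula Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The density of a tail dependent copula is not square integrable, yet least squares cross-validation has been proposed for choosing the degree of its Bernstein estimator. We determine what this rule does with the ranks of an i.i.d. sample of size $n$. In dimension two, under regularity conditions satisfied by the Clayton, Gumbel and Student copulas, the selected degree is asymptotic in probability to $\kappa n/\log n$, with an explicit constant $\kappa$ that depends only on the corners. The estimator is then consistent at interior points, at the rate $(\log n)^{-1/2}$. However, on every interior rectangle where the density is positive, its maximal error converges to a positive constant, which we compute. In dimension three or more, for every copula density with joint lower or upper tail dependence, the upper limit of the $L^1$ error is almost surely equal to its largest possible value, 2.

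**Key words:** Unbounded copula density; tail dependence; Bernstein polynomial; least squares cross-validation; Erdős–Rényi law; inconsistency.

## 1 Introduction

A copula describes the dependence in a random vector separately from its margins. In risk management, the families of most interest are those under which extreme values occur together, such as the Clayton, Gumbel and Student copulas. Their densities have poles at corners of the unit square. This paper asks what these poles do to the Bernstein density estimator when its degree, which acts as an inverse bandwidth, is chosen by cross-validation.

The estimator is due to Sancetta and Satchell (2004). Bouezmarni et al. (2010) and Janssen et al. (2014) obtain its limit distribution for deterministic degrees. For smooth densities, a degree of order $n^{1/3}$ gives a pointwise error of order $n^{-1/3}$. Bouezmarni et al. (2011) allow unbounded densities and prove uniform consistency on interior compact sets for degrees $k\to\infty$ with $k^4=o(n)$. They propose to select $k$ by least squares cross-validation (LSCV), and they examine this rule by simulation.

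LSCV goes back to Rudemo (1982) and Bowman (1984). Hall (1983) and Stone (1984) prove its optimality for kernel estimators of bounded densities. The criterion estimates the integrated squared error minus $\int c^2$, where $c$ is the target density. But Beare (2010) shows that tail dependence forces $\int c^2=\infty$. Ngounou Bakam and Pommeret (2020) note this obstacle for their Legendre estimator, whose theory assumes square integrability. The closest result that we know is that of Devroye (1989), who shows that a sufficiently high pole makes the cross-validated kernel estimator of a univariate density inconsistent in $L^1$. We know of no asymptotic analysis of the rule under tail dependence.

We show that bivariate tail dependence is a critical case. Under the regularity conditions of Section 2, and for large $k=O(n)$, the criterion behaves like
$$-A\log k+B\,\frac{k\log k}{n}.$$
Both constants come from the corners, and the selected degree is asymptotic to $(A/B)\,n/\log n$. An interior smoothing window has area of order $1/k$, so it contains of the order of $\log n$ observations. This is the regime of Erdős and Rényi (1970), in which Deheuvels and Mason (1992) and Varron (2012) show that kernel estimators with deterministic bandwidths lose uniform consistency. Thus cross-validation moves to exactly that regime, whatever the strength of the tail dependence, and the poles spoil the estimator far from the corners. In higher dimensions, joint tail dependence destroys even $L^1$ consistency, and the proof needs no regularity condition.

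Section 2 defines the estimator, the criterion and the assumptions. Section 3 contains the results and their proofs. Section 4 applies them to the usual families, and Section 5 gives some closing remarks.

## 2 Bernstein copula estimator and its bandwidth

Consider $n\ge3$ i.i.d. vectors in $\mathbb R^d$ with continuous margins and copula density $c$. Applying the marginal distribution functions gives i.i.d. vectors $U_1,\dots,U_n$ with density $c$. Let $F_{nj}$ be the empirical distribution function of $U_{1j},\dots,U_{nj}$. The normalized ranks $S_{ij}=F_{nj}(U_{ij})$ are observable.

Put $p_{a,m}(u)=\binom ma u^a(1-u)^{m-a}$ and, for $s,t\in(0,1]$,
$$b_k(s,u)=k\,p_{\lceil ks\rceil-1,k-1}(u),\qquad \ell_k(s,t)=\int_0^1b_k(s,u)b_k(t,u)\,du.$$
The function $b_k$ is a probability density in each argument. For a kernel $f$ and vectors $s,t$, write $f^\otimes(s,t)=\prod_jf(s_j,t_j)$. The Bernstein estimator is
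$$\hat c_k(u)=\frac1n\sum_{i=1}^nb_k^\otimes(S_i,u).$$
Set
$$T(f)=\frac1{n(n-1)}\sum_{i\ne i'}f^\otimes(S_i,S_{i'}),\qquad V(k)=\frac1{n^2}\sum_i\ell_k^\otimes(S_i,S_i).$$
We evaluate the criterion at the vectors $S_i$, and we do not recompute the ranks after leaving one out. This gives
$$LSCV(k)=\int\hat c_k^2-2T(b_k)=V(k)+(1-n^{-1})T(\ell_k)-2T(b_k).\tag{1}$$
For a fixed sample, Lemma 1 below gives $V(k)\to\infty$ and $T(b_k)\to0$ as $k\to\infty$. Hence (1) has a smallest minimizer $\hat k$ over all positive integers. We write $\hat c=\hat c_{\hat k}$.

For $d=2$, let $\bar s=\min(s,1-s)$, and let $r(u)=\max(\bar u_1,\bar u_2)$ be the distance from $u$ to the nearest corner. For a corner $e\in\{0,1\}^2$, put $u^e(x)=(|e_1-x_1|,|e_2-x_2|)$. We use two assumptions.

**(A1)** The density $c$ is continuously differentiable on $(0,1)^2$, and $c+\bar u_1|\partial_1c|+\bar u_2|\partial_2c|\le M/r$ for some constant $M$.

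**(A2)** For each corner $e$ and each $x\in(0,\infty)^2$, the limit $\lambda_e(x)=\lim_{t\downarrow0}t\,c(u^e(tx))$ exists, and some $\lambda_e$ is not identically zero.

The $\lambda_e$ are tail densities in the sense of Li and Wu (2013). They are continuous, homogeneous of degree $-1$, and bounded by $M/\max(x_1,x_2)$. The tail dependence coefficient at $e$ is $\int_{[0,1]^2}\lambda_e$, so the last part of (A2) says that some corner is tail dependent. The constants
$$A=\sum_e\int_0^\infty\lambda_e(x,1)^2\,dx,\qquad B=\frac1{4\pi}\sum_e\int_0^\infty\frac{\lambda_e(x,1)}{\sqrt x}\,dx,\qquad\kappa=\frac AB\tag{2}$$
are finite and positive.

## 3 Main results

### 3.1 The selected bandwidth

The first proposition locates $\hat k$. It also shows that if the search is restricted to degrees of smaller order, the rule asymptotically returns the upper end of the range.

**Proposition 1.** *Let $d=2$ and assume (A1) and (A2).*

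**(i)** *We have $\hat k\log n/n\xrightarrow{P}\kappa$.*

**(ii)** *If $K_n\to\infty$ and $K_n=o(n/\log n)$, then the smallest minimizer $\tilde k$ of (1) over $\{1,\dots,K_n\}$ satisfies $\tilde k/K_n\xrightarrow{P}1$.*

The proof rests on five lemmas. The symbol $\lesssim$ denotes inequality up to a constant factor, and $\varphi_v$ is the $N(0,v)$ density. Fix an integer $K\ge1$ and let $k\in[K,2K]$. For scalars $s,t$, define
$$\tau(s)=(1+K\bar s)^{1/2},\quad w(s)=\frac{\tau(s)}K,\quad z=\frac{|t-s|}{w(s)},\quad g_p(s,t)=\frac{(1+z)^{-p}}{w(s)},$$
$$v_k(s)=\frac{s(1-s)+1/k}{k}\asymp w(s)^2,\qquad\gamma_{a,k}(s,t)=\varphi_{av_k(s)}(t-s),\quad a=1,2.$$
When no argument is shown, $\tau$ and $w$ are evaluated at $s$. From $|w(t)^2-w(s)^2|\le|t-s|/K$ and $w(t)\ge1/K$ we get
$$(1+z)^{-1}\le\frac{w(t)}{w(s)}\le(1+z)^{1/2},\qquad g_{2p+2}(t,s)\le g_p(s,t).\tag{3}$$
Likewise,
$$|v_k(t)-v_k(s)|\lesssim zw^2/\tau.\tag{4}$$

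We write $f=O(\delta g)$ if $|f|\le C_p\,\delta\,g_p$ for every $p$, uniformly in $s,t,k,K$. By (3), the property $f=O(g)$ is preserved when $s$ and $t$ are exchanged. Taking a geometric mean of two bounds gives
$$f=O(g)\ \text{ and }\ |f|\lesssim\delta^2(1+z)/w\quad\Longrightarrow\quad f=O(\delta g).\tag{5}$$
Below, $(f_k,a)$ stands for either $(b_k,1)$ or $(\ell_k,2)$.

**Lemma 1.** *The kernels $f_k$, $\gamma_{a,k}$ and $k\,\partial_k\gamma_{a,k}$ are $O(g)$, and $\ell_k(s,s)\asymp1/w$. Moreover,*
$$|f_k-\gamma_{a,k}|\lesssim w^{-1}\tau^{-1/2},\quad\text{and hence}\quad f_k-\gamma_{a,k}=O(\tau^{-1/4}g).\tag{6}$$

**Proof of Lemma 1** The bounds for $\gamma_{a,k}$ and its derivative are immediate. A log-concave density with mean $\mu$ and variance $\sigma^2$ is at most $C\sigma^{-1}\exp(-|x-\mu|/(C\sigma))$ for a universal $C$; see Kim and Samworth (2016). The beta density $b_k(s,\cdot)$ is log-concave, its mean is within $1/k$ of $s$, and its variance is of order $w^2$. Thus $b_k=O(g)$. The Chebyshev and Cauchy–Schwarz inequalities give $\ell_k(s,s)\gtrsim1/w$.

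To show $\ell_k=O(g)$, we may assume $w(s)\ge w(t)$. Where $|u-s|\ge|t-s|/2$, we have $b_k(s,u)\lesssim g_p(s,t)$. The remaining set has $b_k(t,\cdot)$-mass $\lesssim(1+z)^{-p}$, and on it $b_k(s,u)\lesssim1/w$.

For (6), we use the binomial local limit theorem (see Pitman, 1997) in the form
$$\sup_a|p_{a,m}(t)-\varphi_{mt(1-t)}(a-mt)|\lesssim\{mt(1-t)\}^{-1}.$$
For $\tau(t)$ larger than a constant, it gives
$$|b_k(s,t)-\varphi_{v_k(t)}(t-s)|\lesssim\{w(t)\tau(t)\}^{-1}.\tag{7}$$
If $\tau$ is bounded or $z>\tau^{1/2}$, then (6) follows from the $O(g)$ bounds. Otherwise (4) gives $v_k(t)/v_k(s)=1+O(\tau^{-1/2})$, and (7) yields (6) for $b_k$.

Extend $b_k(s,\cdot)$ by zero outside $[0,1]$. The first bound in (6) remains true there, because $\bar s/w\ge\tau-1$. Replace the two factors in the integral defining $\ell_k$ by normal densities, one after the other. For large $\tau$ and $z\le\tau^{1/2}$, this gives $\varphi_{v_k(s)+v_k(t)}(t-s)$ with error $\lesssim w^{-1}\tau^{-1/2}$. Now (4) yields (6) for $\ell_k$. ■

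For $s\in(0,1)^2$, put $\rho(s)=r(s)+1/K$, $\omega(s)=w(s_1)w(s_2)$ and $\epsilon(s)=\tau(s_1)^{-1/4}+\tau(s_2)^{-1/4}$.

**Lemma 2.** *Assume (A1). If $0\le f(s,t)\lesssim K(1+z)^{-4}$ and $\int f(s,t)\,dt\lesssim1$, as is the case for $g_p$ with $p\ge4$, then*
$$\int f^\otimes(s,t)c(t)\,dt\lesssim1/\rho(s).$$
*Moreover, for $J\ge1$,*
$$\int\frac c\rho\lesssim\log(2K),\qquad\int\frac c{\rho^2}\lesssim K,\qquad\int\frac c{\rho\omega}\lesssim K^2,$$
$$\int\frac c{\omega^2}\lesssim K^3,\qquad\int\frac{\epsilon c}\omega\lesssim K,\qquad\int_{r>J/K}\frac{\epsilon c}\rho\lesssim J^{-1/8}.$$

**Proof of Lemma 2** Where $r(t)\ge\rho(s)/4$, we have $c(t)\lesssim1/\rho(s)$. The remaining set has $c$-mass at most $\rho(s)$. On it, the coordinate for which $\bar s_j=r(s)$ satisfies $1+z\gtrsim(K\rho(s))^{1/2}$, so $f^\otimes\lesssim\rho(s)^{-2}$. This proves the first claim.

For the six integrals, use $c\le M/r$, substitute $x=K(\bar s_1,\bar s_2)$, and integrate along $\max(x_1,x_2)=y$, for $y\le K/2$. After the stated powers of $K$ are extracted, the integrands in $y$ are bounded near zero. For $y\ge1$ they are of order at most $y^{-1}$, $y^{-2}$, $y^{-2}$, $y^{-2}\log(2y)$, $y^{-9/8}$ and $y^{-9/8}$, respectively. ■

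The next lemma removes the ranks. Fix a coordinate $j$ and condition on $U_1$ and $U_2$. Write $s=U_{1j}$, $t=U_{2j}$, $\hat s=S_{1j}$ and $\hat t=S_{2j}$, and let $\|\cdot\|_q$ be the conditional $L^q$ norm.

**Lemma 3.** *If $K\le\Lambda n$, then, with constants depending on $\Lambda\ge1$,*
$$\Big\|\sup_{K\le k\le2K}|f_k(\hat s,\hat t)-\gamma_{a,k}(s,t)|\Big\|_2=O(\tau^{-1/4}g).\tag{8}$$
*The same holds with $t=s$ and $\hat t=\hat s$, conditionally on $U_1$. If $K=n$, then*
$$\Big\|\sup_{k\ge n}(n/k)^{1/3}b_k(\hat s,\hat t)\Big\|_2\lesssim\Big(\frac w{|t-s|+1/n}\Big)^{2/3}g_4(s,t).\tag{9}$$

**Proof of Lemma 3** Up to a bounded term, $n\hat s$ is Binomial$(n-2,s)$. Also, $n|\hat t-\hat s|-1$ is Binomial$(n-2,|t-s|)$. Hence the variables
$$X=\frac{|\hat s-s|}w,\qquad Y=\frac{|(\hat t-\hat s)-(t-s)|}{w(1+z)^{1/2}}$$
satisfy $\|X\|_q\lesssim1$ and $\|Y\|_q\lesssim\tau^{-1/2}$ for every $q$. Since $(1+z)^{1/2}\le(1+|\hat t-\hat s|/w)(1+Y)$, inequality (3) gives
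$$g_{2p}(\hat s,\hat t)\le(1+X)^{p+1}(1+Y)^{2p}g_p(s,t).\tag{10}$$
Thus the left side of (8) is $O(g)$.

Next, pass successively from $f_k(\hat s,\hat t)$ to $\gamma_{a,k}(\hat s,\hat t)$, to $\varphi_{av_k(s)}(\hat t-\hat s)$, and to $\gamma_{a,k}(s,t)$. By (3), (4) and (6), the total error is
$$\lesssim\frac{(1+X)^{3/2}}{w\tau^{1/2}}+\frac{X(1+X)^3}{w\tau}+\frac{Y(1+z)^{1/2}}w.$$
Now (5) gives (8). On the diagonal the proof is the same, with $Y=z=0$.

For (9), let $w_k$ denote $w$ with $K=k$. For $k\ge n$ we have $(n/k)w_n\le w_k\le w_n$. Lemma 1, applied with $K=k$, therefore gives
$$b_k(s,t)\lesssim w_k^{-1/3}|t-s|^{-2/3}\Big(1+\frac{|t-s|}{w_n}\Big)^{-8}\le\Big(\frac kn\Big)^{1/3}\Big(\frac{w_n}{|t-s|}\Big)^{2/3}g_8(s,t).$$
Evaluate this at $(\hat s,\hat t)$. Then use (3), (10), Hölder's inequality and the bound $\|(1+\mathrm{Bin}(m,y))^{-1}\|_q\lesssim(1+my)^{-1}$. ■

We now approximate the criterion by a deterministic function. Define
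$$D(k)=\iint(\ell_k^\otimes-2b_k^\otimes)(s,t)\,c(s)c(t)\,ds\,dt,\qquad\beta(k)=\frac1{4\pi}\int\frac{c(s)\,ds}{\prod_j\{s_j(1-s_j)+1/k\}^{1/2}}.$$

**Lemma 4.** *Assume (A1). For $K\le\Lambda n$, with constants depending on $\Lambda$,*
$$\mathbb E\sup_{K\le k\le2K}|V(k)-k\beta(k)/n|\lesssim K/n,$$
$$\mathbb E\sup_{K\le k\le2K}|LSCV(k)-D(k)-k\beta(k)/n|\lesssim(K/n)^{1/32}.$$

**Proof of Lemma 4** We use two tools. First, a random function $R$ that is smooth in the real variable $k$ satisfies
$$\mathbb E\sup_{[K,2K]}|R|\le\mathbb E|R(K)|+\sup_{[K,2K]}\mathbb E|kR'(k)|.\tag{11}$$
Second, let $P_n$ be the empirical measure of the $U_i$ and $P$ their law. If $P(Q)\le q$, then
$$\mathbb E\sup_G|(P_n-P)(G\cap Q)|^2\lesssim q/n,\tag{12}$$
where $G$ ranges over rectangles. This follows by conditioning on the number of observations in $Q$ and applying the inequality of Kiefer (1961). That inequality bounds the tail of the normalized Kolmogorov distance by $C\exp(-x^2)$, uniformly in the law and the sample size.

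*Diagonal term.* By Lemmas 2 and 3 and the Cauchy–Schwarz inequality, replacing $\ell_k^\otimes(S_i,S_i)$ by $\gamma_{2,k}^\otimes(U_i,U_i)$ in $V(k)$ has expected maximal cost $\lesssim n^{-1}\int\epsilon c/\omega\lesssim K/n$. The new sum has mean $k\beta(k)/n$. Its variance, and that of $k$ times its derivative, is $\lesssim n^{-3}\int c/\omega^2\lesssim(K/n)^3$. So (11) proves the first claim.

The same lemmas give $\mathbb E\sup T(\ell_k)/n\lesssim\log(2K)/n$. It remains to compare $T(f_k)$ with $\iint f_k^\otimes(s,t)c(s)c(t)\,ds\,dt$. Put $m=n/K$, $J=(\Lambda m)^{1/4}$ and $Q=\{r\le J/K\}$. We split both quantities according to whether the pair $(U_i,U_{i'})$, respectively $(s,t)$, lies in $Q^2$.

*Pairs outside $Q^2$.* Replace $f_k^\otimes(S_i,S_{i'})$ by $\gamma_{a,k}^\otimes(U_i,U_{i'})$ in the sum, and $f_k$ by $\gamma_{a,k}$ in the integral. By (6) and (8), the expected maximal cost is, for any fixed $p$,
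$$\lesssim\iint_{(Q^2)^c}\epsilon(s)g_p^\otimes(s,t)c(s)c(t)\,ds\,dt\lesssim\int_{Q^c}\frac{\epsilon c}\rho\lesssim J^{-1/8}\lesssim m^{-1/32}.$$
Here we take $p$ large and use (3) to exchange $s$ and $t$ when $s\in Q$.

What is left is a centered $U$-statistic $R(k)$. The uncentered kernels of $R(k)$ and $kR'(k)$ are bounded by multiples of both $g_4^\otimes(s,t)$ and $g_4^\otimes(t,s)$. By Hoeffding's variance formula and Lemma 2, their variances are
$$\lesssim\frac1n\int\frac c{\rho^2}+\frac1{n^2}\int\frac c{\rho\omega}\lesssim\frac1m.$$
Hence (11) gives $\mathbb E\sup|R|\lesssim m^{-1/2}$.

*Pairs in $Q^2$.* Let $\mu_n=n^{-1}\sum_i\mathbf 1\{U_i\in Q\}\delta_{S_i}$, let $\mu$ have density $\mathbf 1_Qc$, and put $q=2J/K$. Let $\Delta=\sup_G|(\mu_n-\mu)(G)|$.

Apply (12) to the marginal strips $\{s_j\le J/K\}$ and $\{s_j\ge1-J/K\}$. It shows that $\Delta_0=\max\{|S_{ij}-U_{ij}|:U_i\in Q,\ j=1,2\}$ satisfies $\mathbb E\Delta_0^2\lesssim q/n$. The margins of $\mu$ have densities at most 1, so moving the points from $U_i$ to $S_i$ adds at most $4\Delta_0$ to the discrepancy. By (12) again, $\mathbb E\Delta^2\lesssim q/n$. Also $\mathbb E\mu_n([0,1]^2)^2\lesssim q^2$.

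In each argument, $b_k$ is unimodal and bounded by $k$. Therefore $b_k$, and also its mixture $\ell_k$, has total variation at most $2k$ in each argument. Integration by parts gives
$$\mathbb E\sup_k\Big|\iint f_k^\otimes\,(d\mu_n\,d\mu_n-d\mu\,d\mu)\Big|\lesssim K^2q\,(q/n)^{1/2}\lesssim J^{3/2}m^{-1/2}\lesssim m^{-1/8}.$$
Deleting the terms $i=i'$ costs $\lesssim J/m$. Changing the normalization from $n^2$ to $n(n-1)$ costs $\lesssim J^2/n$. Both are $\lesssim m^{-1/2}$. ■

**Lemma 5.** *Assume (A1) and (A2), and put $\Phi(k)=\int_{r>1/k}c^2$. As $k\to\infty$, we have $k\Phi'(k)\to A$ and $\beta(k)/\log k\to B$, and $D(k)+\Phi(k)$ has a finite limit $D_\infty$.*

**Proof of Lemma 5** By dominated convergence, $k\Phi'(k)$ tends to the sum over $e$ of the line integrals of $\lambda_e^2$ along $\{\max(x_1,x_2)=1\}$. By homogeneity, this sum is $A$. In the same way, the derivative with respect to $\log k$ of
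$$\frac1{4\pi}\int_{r>1/k}c(s)\prod_j\{s_j(1-s_j)\}^{-1/2}ds$$
tends to $B$. This integral differs from $\beta(k)$ by $O(1)$. Indeed, in the coordinates of Lemma 2 with $K=k$, the difference has an integrand in $y$ that is bounded near zero and is $O(y^{-3/2})$ at infinity.

Now let $c_k(u)=\int b_k^\otimes(s,u)c(s)\,ds$. Then
$$D(k)+\Phi(k)=\int_{r>1/k}(c_k-c)^2+\int_{r\le1/k}(c_k^2-2cc_k).\tag{13}$$
Lemmas 1 and 2 give $c_k\lesssim1/\rho$. Assumption (A1) gives
$$|c(s)-c(u)|\lesssim\{c(s)+1/r(u)\}\sum_j|s_j-u_j|/\bar u_j.$$
This follows from the mean value theorem if $|s_j-u_j|\le\bar u_j/2$ for both $j$, and it is trivial otherwise. Integrating against $b_k^\otimes(s,u)$ and using Lemma 2, we obtain
$$|c_k(u)-c(u)|\lesssim\{\tau(u_1)^{-1}+\tau(u_2)^{-1}\}/r(u)$$
when $k\bar u_1\ge1$ and $k\bar u_2\ge1$. In the other case, the same bound follows from $c_k+c\lesssim1/r$.

On the quarter of the square adjacent to $e$, substitute $u=u^e(x/k)$ in (13). With $|x|=\max(x_1,x_2)$, the integrand is dominated by a multiple of $|x|^{-1}$ for $|x|\le1$, and of $|x|^{-2}\sum_j(1+x_j)^{-1}$ for $|x|>1$. These bounds are integrable. Pointwise, $c/k\to\lambda_e(x)$. Writing $\pi_a(y)=\exp(-y)y^a/a!$, we also have
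$$c_k/k\to\sum_{a_1,a_2\ge0}\pi_{a_1}(x_1)\pi_{a_2}(x_2)\int_{(a_1,a_2)+[0,1]^2}\lambda_e.$$
This holds because the binomial weights converge in total variation and each grid cell has $c$-mass at most $1/k$. Hence (13) converges. ■

**Proof of Proposition 1** Write
$$LSCV(k)=D_\infty-\Phi(k)+k\beta(k)/n+\mathcal E(k).$$
Sum the bound of Lemma 4 over dyadic blocks and use Lemma 5. For each fixed $\Lambda$, we obtain
$$\mathcal E^*:=\sup_{k\le\Lambda n}|\mathcal E(k)|=O_P(1).$$
We also obtain $\mathcal E(k)=o_P(1)$ uniformly on any range of degrees whose lower end diverges and whose upper end is $o(n)$.

Let $k_n=\lceil\kappa n/\log n\rceil$, so that $k_n\beta(k_n)/n\to A$. Put $\alpha=k/k_n$ and $\Psi(k)=LSCV(k)-LSCV(k_n)$, and fix $L>1$. Lemma 5 and the monotonicity of $\Phi$ and $\beta$ give, uniformly on each range and for large $n$,
$$\begin{aligned}
\Psi(k)&=A(\alpha-1-\log\alpha)+o_P(1),&&1/L\le\alpha\le L,\\
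\Psi(k)&\ge A\log L-2A-2\mathcal E^*,&&\alpha<1/L,\\
\Psi(k)&\ge A\alpha/2-2A\log\alpha-2A-2\mathcal E^*,&&\alpha>L,\ k\le\Lambda n.
\end{aligned}$$
The function $\alpha-1-\log\alpha$ has its unique minimum at 1. Taking $L$ large, we see that the minimizer over $k\le\Lambda n$ is $k_n(1+o_P(1))$.

It remains to exclude $k>\Lambda n$. For $k\ge n$ we have $w_k\le(n/k)^{1/2}w_n$, so Lemma 1 gives $V(k)\gtrsim(k/n)V(n)$. By Lemmas 4 and 5, $V(n)/\log n\xrightarrow{P}B$. The right side of (9) satisfies the conditions on $f$ in Lemma 2. Hence
$$\Xi_n=\sup_{k\ge n}(n/k)^{2/3}T(b_k)\quad\text{satisfies}\quad\mathbb E\,\Xi_n\lesssim\log n.$$
Thus, with constants that do not depend on $\Lambda$,
$$LSCV(k)\ge C^{-1}(k/n)V(n)-2(k/n)^{2/3}\Xi_n,\qquad k\ge n.$$
For large $\Lambda$ and $n$, this is positive for all $k>\Lambda n$ with probability as close to one as we wish. Since $LSCV(k_n)\to-\infty$ in probability, part **(i)** follows.

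For part **(ii)**, note that $k\beta(k)/n\to0$ uniformly in $k\le K_n$. For $k=\alpha K_n$, the difference $LSCV(k)-LSCV(K_n)$ equals $-A\log\alpha+o_P(1)$ uniformly on $1/L\le\alpha\le1$. For $\alpha<1/L$, it is at least $A\log L-o(1)-2\mathcal E^*$. We conclude as before. ■

### 3.2 The estimator in the interior region

We next describe the estimator produced by the rule. Put
$$\sigma(u)=\{u_1(1-u_1)u_2(1-u_2)\}^{1/2},\qquad\vartheta(u)=2\pi\sigma(u)c(u)/\kappa,$$
$$\psi(s)=\int_0^1\frac{\exp(sy)-1}y\,dy,\qquad\psi^*(x)=\sup_{s\in\mathbb R}\{sx-\psi(s)\}.$$
The function $\psi$ is the cumulant generating function of the Dickman distribution. Its transform $\psi^*$ is strictly convex on $(0,\infty)$, vanishes at 1, and diverges at both ends. When $c(u)>0$, the equation $\vartheta(u)\psi^*(x)=1$ therefore has two roots $x_-(u)<1<x_+(u)$, and they are continuous in $u$.

**Proposition 2.** *Let $d=2$ and assume (A1) and (A2).*

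**(i)** *For each $u\in(0,1)^2$,*
$$\sqrt{\log n}\,\{\hat c(u)-c(u)\}\xrightarrow{D}N\Big(0,\frac{\kappa c(u)}{4\pi\sigma(u)}\Big).$$
*In addition, $\mathbb E\int|\hat c-c|\to0$.*

**(ii)** *Let $I\subset(0,1)^2$ be a closed rectangle with nonempty interior on which $c>0$. Then*
$$\sup_I\frac{\hat c}c\xrightarrow{P}\max_Ix_+,\qquad\inf_I\frac{\hat c}c\xrightarrow{P}\min_Ix_-,\qquad\sup_I|\hat c-c|\xrightarrow{P}\max_Ic\,(x_+-1)>0.$$

The large deviation step in part (ii) follows the classical Erdős–Rényi scheme, as in Deheuvels and Mason (1992). We first reduce the problem to a deterministic degree and known margins.

**Proof of Proposition 2** Let $h=k_n^{-1/2}$, so that $nh^2\sim(\log n)/\kappa$. Let $\hat\alpha=\hat k/k_n$, which tends to 1 in probability. For $\alpha\in[1/2,2]$ and $\xi\in[-1,1]^2$, put
$$G_{u,\alpha}(y)=\prod_j\varphi_{h^2u_j(1-u_j)/\alpha}(y_j),\qquad Z_n(u;\alpha,\xi)=\frac1n\sum_iG_{u,\alpha}(U_i-u+h\xi).$$
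Also put $H_p(y)=h^{-2}(1+|y|/h)^{-p}$. Let $I$ be any compact interior rectangle. By (5) and (7), uniformly in $u\in I$ and $k=\alpha k_n$,
$$|b_k^\otimes(s,u)-G_{u,\alpha}(s-u)|\lesssim h^{1/2}H_p(s-u).\tag{14}$$
Moreover, $G_{u,\alpha}$, its derivatives in $\alpha$ and $u$, and $h\nabla_yG_{u,\alpha}$ are all $\lesssim H_p$.

Cover a compact interior neighborhood of $I$ by squares of side $h$. By Bernstein's inequality, the largest number of observations in one square is $O_P(\log n)$. Observations outside the neighborhood have $H_3(U_i-u)\lesssim h$. Consequently,
$$\sup_{u\in I}\frac1n\sum_iH_3(U_i-u)=O_P(1).\tag{15}$$
Since $\max_i|S_i-U_i|=O_P(n^{-1/2})=o_P(h)$, (14) and (15) give
$$\sup_{u\in I}|\hat c(u)-Z_n(u;1,0)|=o_P(1).\tag{16}$$
They also show that $Z_n(\cdot\,;1,0)$ varies by $o_P(1)$, uniformly on $I$, over distances $h/\log n$.

We now prove part **(i)**. Fix $u$ and let $\hat\xi_j=\{F_{nj}(u_j)-u_j\}/h$, which is $o_P(1)$. By (12), $S_i-U_i-h\hat\xi=O_P(h^{11/8})$ uniformly over the $i$ with $|U_i-u|\le h^{3/4}$. Taking $p$ large shows that the other observations contribute $O_P(h)$ to both $\hat c$ and $Z_n$. Hence
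$$\hat c(u)=Z_n(u;\hat\alpha,\hat\xi)+O_P(h^{3/8}).$$
Uniformly in $(\alpha,\xi)$, we have $\mathbb EZ_n(u;\alpha,\xi)=c(u)+O(h)$.

The process $(\log n)^{1/2}(Z_n-\mathbb EZ_n)$ and its derivatives in $(\alpha,\xi)$ up to order two have variances $\lesssim\log n/(nh^2)\lesssim1$. On a box in $\mathbb R^3$, the Sobolev space $W^{2,2}$ embeds in the Hölder space of order $1/2$. The process is therefore stochastically equicontinuous, and we may replace $(\hat\alpha,\hat\xi)$ by $(1,0)$. At that point its summands are $O((\log n)^{-1/2})$, and its variance tends to $\kappa c(u)/(4\pi\sigma(u))$. Lindeberg's theorem gives the normal limit. Finally, $\mathbb E\int|\hat c-c|=2\int\mathbb E(c-\hat c)_+\to0$ by dominated convergence.

For part **(ii)**, put
$$q_u(s)=\sum_j\frac{(s_j-u_j)^2}{2h^2u_j(1-u_j)},\qquad W(u)=\sum_i\exp\{-q_u(U_i)\},\qquad Y(u)=\frac{W(u)}{\vartheta(u)\log n}.$$
Then $Z_n(u;1,0)/c(u)=(1+o(1))Y(u)$ uniformly on $I$. The ellipse $\{q_u\le y\}$ has area $2\pi h^2\sigma(u)y$, and $\int_0^\infty\{\exp(s\exp(-y))-1\}\,dy=\psi(s)$. Therefore
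$$\frac{\log\mathbb E\exp\{sW(u)\}}{\log n}\to\vartheta(u)\psi(s),\tag{17}$$
uniformly for $u\in I$ and $s$ in compact sets.

Fix a small $\delta>0$. By (17) and Chernoff's bound, there is $\eta>0$ such that, for large $n$ and all $u\in I$,
$$P\{Y(u)\notin[x_-(u)-\delta,\ x_+(u)+\delta]\}\le n^{-1-\eta}.$$
A grid of mesh $h/\log n$ has $O(n\log n)$ points. By a union bound and (16), with probability tending to one,
$$x_--2\delta\le\hat c/c\le x_++2\delta\quad\text{on }I.\tag{18}$$

Conversely, fix an interior point $u_0$ of $I$ and $x\in(1,x_+(u_0))$. On every small enough square $I_0\subset I$ around $u_0$, we have $\vartheta\psi^*(x)\le1-2\eta$ for some $\eta>0$. For large $n$, choose at least $n/\log^4n$ points of $I_0$ at mutual distances at least $3h\log n$. At each of them, let $W'(u)$ retain only the observations within distance $h\log n$. Then $W-W'=o(1)$ deterministically, so (17) also holds for $W'$.

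Since $\psi$ is finite and smooth on $\mathbb R$, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) applies along every convergent sequence of points $u$. Hence, for large $n$ and uniformly over the chosen points,
$$P\{W'(u)>x\vartheta(u)\log n\}\ge n^{-1+\eta}.$$

The contributions of one observation to these variables form a nonnegative vector with at most one nonzero coordinate. Such a vector is negatively associated: two increasing functions of disjoint sets of coordinates, normalized to vanish at zero, have product zero and nonnegative means. Sums of independent negatively associated vectors are negatively associated, and their orthant probabilities are bounded by the products of the marginal ones (Joag-Dev and Proschan, 1983). So the probability that none of the above events occurs is at most
$$(1-n^{-1+\eta})^{n/\log^4n}\to0.$$
The same argument applies to the events $\{W'(u)<x\vartheta(u)\log n\}$ for $x\in(x_-(u_0),1)$.

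Together with (16) and (18), this gives the first two limits, and it gives $\max_Ic\max(x_+-1,1-x_-)$ for the third. Since $\psi(s)-s\ge\psi(-s)+s$ for $s\ge0$, we have $\psi^*(1+y)\le\psi^*(1-y)$ for $0\le y<1$. Thus $x_+-1\ge1-x_-$. ■

### 3.3 Higher dimensions

For $d\ge3$, a degree of order $n/\log n$ or more leaves most smoothing windows empty. The last proposition shows that joint tail dependence alone forces the rule to select such degrees with probability bounded away from zero.

**Proposition 3.** *Let $d\ge3$, and let $c$ be any copula density such that*
$$\liminf_{t\downarrow0}\frac{P(U_1\in[0,t]^d)}t>0\qquad\text{or}\qquad\liminf_{t\downarrow0}\frac{P(U_1\in[1-t,1]^d)}t>0.$$

**(i)** *There is $p_0>0$ such that $\liminf_nP(\int|\hat c-c|>2-\delta)\ge p_0$ for every $\delta>0$.*

**(ii)** *Almost surely, $\limsup_n\int|\hat c-c|=2$.*

**Proof of Proposition 3** We treat the lower tail and indicate the changes for the upper tail at the end. Lemma 1 is used with $K=k\le n$.

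*Step 1: a deterministic lower bound.* In each coordinate, the $S_i$ run through $1/n,\dots,1$. Since $w\ge1/n$, we have $n^{-1}\sum_{i'}g_2(s,S_{i'j})\lesssim1$. For $a_j\ge0$ with sum $a$, Hölder's inequality gives
$$\frac1n\sum_i\prod_j\tau(S_{ij})^{-a_j}\le\frac1n\sum_{\nu=1}^n\tau(\nu/n)^{-a}\lesssim\begin{cases}1/k,&a>2,\\ \log(2k)/k,&a=2.\end{cases}\tag{19}$$
In $T(b_k)$, sum over $i'$ using one coordinate, and bound each other factor by a multiple of $k/\tau(S_{ij})$. This gives
$$LSCV(k)\ge-Ck^{d-2}\log(2k),\qquad k\le n.\tag{20}$$

*Step 2: a favorable event.* Let $E_{N,n}$ be the event that, for each $\nu\le N$, some observation has rank $\nu$ in every coordinate. We claim that $\liminf_nP(E_{N,n})>0$ for each $N$.

Choose $\chi\in(0,1)$ with $P(U_1\in[0,t]^d)\ge\chi t$ for small $t$, and let $\zeta=\chi/(2d)$. Since the margins are uniform, the box $(\zeta t,t]^d$ has probability at least $\chi t/2$. Take $t=\zeta^{\nu-1}/n$ for $\nu=1,\dots,N$. The event $E_{N,n}$ occurs if each of these $N$ boxes contains one observation and all other observations lie in $(1/n,1]^d$. The lower limit of this probability is at least $\exp(-d)\prod_{\nu\le N}(\chi\zeta^{\nu-1}/2)>0$.

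In the next two steps we find $N$ and $\eta>0$ such that, for all large $n$,
$$\min_kLSCV(k)\le-\eta n^{d-2}\quad\text{on }E_{N,n}.\tag{21}$$

*Step 3: $d\ge4$.* Put
$$\mathcal P=\sum_{a\ge0}\int_0^\infty\pi_a^d,\qquad\mathcal Q=\sum_{a,b\ge0}\Big(\int_0^\infty\pi_a\pi_b\Big)^d.$$
We have $\mathcal P<\infty$, because $\sum_a\pi_a(y)^d\lesssim(1+y)^{-(d-1)/2}$. Jensen's inequality gives $(\int\pi_a\pi_b)^d<\int\pi_a^d\pi_b$. Summing over $a$ and $b$ yields $\mathcal Q<\mathcal P$.

Fix an integer $m$ and let $k=\lfloor n/m\rfloor$. For large $n$, each interval $((a-1)/k,a/k]$ contains at most $m+1$ of the points $\nu/n$. Hölder's inequality gives, for every sample,
$$\int\hat c_k^2\le\frac1{n^2}\sum_{\nu,\nu'}\ell_k\Big(\frac\nu n,\frac{\nu'}n\Big)^d\le\frac{(m+1)^2}{n^2}\sum_{a,b=1}^k\ell_k\Big(\frac ak,\frac bk\Big)^d.$$
For fixed $a$ and $b$, $\ell_k(a/k,b/k)/k\to\int\pi_{a-1}\pi_{b-1}$. These quantities are unchanged when $(a,b)$ is replaced by $(k+1-a,k+1-b)$. By Lemma 1, the sum over $b$ of their $d$-th powers is $\lesssim\tau(a/k)^{-(d-1)}$. Dominated convergence at the two ends therefore gives
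$$k^{2-d}\int\hat c_k^2\le2(1+1/m)^2\mathcal Q+o(1).$$

On $E_{m^2,n}$, keep only the $m^2$ lowest observations in $T(b_k)$. The Poisson limit of the binomial law gives
$$k^{2-d}T(b_k)\ge\frac1{m^2}\sum_{\nu\ne\nu'\le m^2}\pi_{\lceil\nu/m\rceil-1}(\nu'/m)^d-o(1).\tag{22}$$
The sum on the right is a Riemann sum whose lower limit as $m\to\infty$ is at least $\mathcal P$. Since $2\mathcal Q-2\mathcal P<0$, a large fixed $m$ gives (21).

*Step 4: $d=3$.* Take $k=n$. Put $\Theta(s)=\int_0^sv_n(x)^{-1/2}dx$ and
$$\Gamma_a(s,t)=\{v_n(s)v_n(t)\}^{-1/4}\varphi_a(\Theta(t)-\Theta(s)).$$
By (3), $|\Theta(t)-\Theta(s)|\gtrsim z(1+z)^{-1/2}$, so $\Gamma_a=O(g)$. For large $\tau$ and $z\le\tau^{1/4}$, (4) gives
$$\Theta(t)-\Theta(s)=(t-s)v_n(s)^{-1/2}+O(z^2/\tau).$$
It follows, as in Lemma 1, that $|\Gamma_a-\gamma_{a,n}|\lesssim w^{-1}\tau^{-1/2}$ everywhere. Hence $f_n-\Gamma_a=O(\tau^{-1/4}g)$.

Replacing $f_n$ by $\Gamma_a$ in $n^{-2}\sum_{i,i'}f_n^\otimes(S_i,S_{i'})$ produces three error terms. In the one that carries $\tau(S_{i1})^{-1/4}$, sum over $i'$ using the third coordinate. By (19), this term is
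$$\lesssim n\sum_i\tau(S_{i1})^{-5/4}\tau(S_{i2})^{-1}\lesssim n.$$
The other two terms are bounded in the same way.

With $y_i=(\Theta(S_{ij}))_j$ and $a_i=\prod_jv_n(S_{ij})^{-1/4}$, Fourier inversion gives
$$\sum_{i,i'}\Gamma_a^\otimes(S_i,S_{i'})=(2\pi)^{-3}\int\Big|\sum_ia_i\exp(\mathrm i\,\xi\cdot y_i)\Big|^2\exp(-a|\xi|^2/2)\,d\xi,$$
which decreases in $a$. Writing $\Sigma=n^{-2}\sum_{i,i'}b_n^\otimes(S_i,S_{i'})$, we conclude that $\int\hat c_n^2\le\Sigma+Cn$. By (19), the terms $i=i'$ contribute $O(n)$ to $\Sigma$, so $T(b_n)\ge\Sigma-Cn$. Thus
$$LSCV(n)\le-\Sigma+Cn,$$
with an absolute constant $C$. On $E_{N,n}$,
$$\Sigma/n\ge\sum_{\nu,\nu'\le N}\pi_{\nu-1}(\nu')^3-o(1).\tag{23}$$
This sum diverges with $N$, because $\sum_a\pi_a(y)^3\asymp1/y$ for $y\ge1$. A large fixed $N$ gives (21).

*Step 5: conclusion.* By (20) and (21), $\hat k\gtrsim n/\log n$ on $E_{N,n}$. Let $G_n$ be the union of the cubes of half-side $n^{-2/5}$ centered at the $S_i$. Its volume is at most $2^dn^{1-2d/5}\to0$, so $\int_{G_n}c\to0$ uniformly over samples. By Chebyshev's inequality, $\hat c$ gives mass $\lesssim n^{4/5}/\hat k$ to the complement of $G_n$. Hence $\int|\hat c-c|\ge2-o(1)$ on $E_{N,n}$, with a deterministic remainder. This proves part **(i)**.

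The event that $E_{N,n}$ occurs for infinitely many $n$ has positive probability and is invariant under finite permutations of the observations. By the Hewitt–Savage law it has probability one. This proves part **(ii)**.

For the upper tail, reflect the boxes in Step 2 and count ranks from the top. The argument $\nu'$ of the Poisson weights in (22) and (23) becomes $\nu'-1$. In (22) we also discard the $\nu$ for which $m$ divides $\nu-1$. The limits as $m\to\infty$ or $N\to\infty$ are unaffected. ■

## 4 Illustration with standard copulas

For each bivariate family below, we check that $c\lesssim1/r$ and that $\bar u_j\,\partial_j\log c$ is bounded. These two bounds imply (A1).

The **Clayton** density with $\theta>0$ is
$$c(u)=(1+\theta)(u_1u_2)^{-\theta-1}(u_1^{-\theta}+u_2^{-\theta}-1)^{-2-1/\theta}.$$
It is at most $(1+\theta)/\max(u_1,u_2)$, and $u_j\,\partial_j\log c$ is bounded. The only nonzero tail density is $\lambda_{(0,0)}(x)=(1+\theta)(x_1x_2)^\theta(x_1^\theta+x_2^\theta)^{-2-1/\theta}$. With $\mathrm B$ denoting the beta function, (2) gives
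$$\kappa=4\pi(1+\theta)\,\frac{\mathrm B(2+1/\theta,\ 2+1/\theta)}{\mathrm B(1+1/(2\theta),\ 1+1/(2\theta))}.$$

For the **Gumbel** copula with $\theta>1$, put $y_j=-\log u_j$ and $y=(y_1^\theta+y_2^\theta)^{1/\theta}$. Then
$$c(u)=\exp(y_1+y_2-y)\Big(\frac{y_1y_2}{y^2}\Big)^{\theta-1}\Big(1+\frac{\theta-1}y\Big)\le\frac1{\max_ju_j}\Big(1+\frac{\theta-1}{\max_j(1-u_j)}\Big)\lesssim\frac1r.$$
Also $|\partial\log c/\partial y_j|\lesssim1+1/y_j$, which gives the derivative bound. The only nonzero tail density is $\lambda_{(1,1)}(x)=(\theta-1)(x_1x_2)^{\theta-1}(x_1^\theta+x_2^\theta)^{1/\theta-2}$, and
$$\kappa=4\pi(\theta-1)\,\frac{\mathrm B(2-1/\theta,\ 2-1/\theta)}{\mathrm B(1-1/(2\theta),\ 1-1/(2\theta))}.$$

For the **Student** copula with $\nu$ degrees of freedom and correlation in $(-1,1)$, let $y_j$ be the Student quantile of $u_j$. Then $\bar u_j\asymp(1+|y_j|)^{-\nu}$ and $\bar u_j\,dy_j/du_j\asymp1+|y_j|$. Moreover,
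$$c\asymp\frac{\prod_j(1+|y_j|)^{\nu+1}}{(1+|y_1|+|y_2|)^{\nu+2}}\lesssim\frac1r,\qquad\Big|\frac{\partial\log c}{\partial y_j}\Big|\lesssim\frac1{1+|y_j|}.$$
The power tails of the quantile function give (A2), with four positive tail densities.

The $d$-variate versions of the three families satisfy the condition of Proposition 3.

As an example, take the bivariate Clayton copula with $\theta=1$, whose Kendall rank correlation is $1/3$. Then $\kappa=32/15$. At the center of the square, $c=32/27$ and $\vartheta=5\pi/18$. Solving $\vartheta\psi^*(x)=1$ numerically gives $x_-\approx0.21$ and $x_+\approx2.31$. Thus, in any small fixed square around the center, and with probability tending to one, the cross-validated estimator ranges from about one fifth of the true density to more than twice the true density.

## 5 Conclusion

We determined the effect of tail dependence on least squares cross-validation for the rank-based Bernstein estimator. For bivariate copulas satisfying (A1) and (A2), the corners alone fix the selected degree to first order, at $\kappa n/\log n$. The estimator remains consistent pointwise and in $L^1$, but it is not uniformly consistent on any interior rectangle where the density is positive. Restricting the search to degrees of smaller order makes the rule return asymptotically the largest degree offered. In dimension three or more, joint lower or upper tail dependence is enough to rule out $L^1$ consistency.

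The bivariate limits involve logarithmic scales, and we make no claim about their accuracy in small samples. For $d\ge3$, we have not determined whether the probability in Proposition 3(i) tends to one.

## References

Beare, B. K. (2010). Copulas and temporal dependence. *Econometrica 78*, 395–410.

Bouezmarni, T., A. El Ghouch, and A. Taamouti (2011). Bernstein estimator for unbounded density copula. Technical Report 11029, IAP Statistics Network. Revised version in *Statistics & Risk Modeling 30* (2013), 343–360.

Bouezmarni, T., J. Rombouts, and A. Taamouti (2010). Asymptotic properties of the Bernstein density copula estimator for α-mixing data. *Journal of Multivariate Analysis 101*, 1–10.

Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika 71*, 353–360.

Deheuvels, P. and D. M. Mason (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Annals of Probability 20*, 1248–1287.

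Dembo, A. and O. Zeitouni (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer, New York.

Devroye, L. (1989). On the non-consistency of the $L_2$-cross-validated kernel density estimate. *Statistics & Probability Letters 8*, 425–433.

Erdős, P. and A. Rényi (1970). On a new law of large numbers. *Journal d'Analyse Mathématique 23*, 103–111.

Hall, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Annals of Statistics 11*, 1156–1174.

Janssen, P., J. Swanepoel, and N. Veraverbeke (2014). A note on the asymptotic behavior of the Bernstein estimator of the copula density. *Journal of Multivariate Analysis 124*, 480–487.

Joag-Dev, K. and F. Proschan (1983). Negative association of random variables with applications. *Annals of Statistics 11*, 286–295.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics 11*, 649–660.

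Kim, A. K. H. and R. J. Samworth (2016). Global rates of convergence in log-concave density estimation. *Annals of Statistics 44*, 2756–2779.

Li, H. and P. Wu (2013). Extremal dependence of copulas: a tail density approach. *Journal of Multivariate Analysis 114*, 99–111.

Ngounou Bakam, Y. I. and D. Pommeret (2020). Nonparametric estimation of copulas and copula densities by orthogonal projections. arXiv:2010.15351.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A 77*, 279–303.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scandinavian Journal of Statistics 9*, 65–78.

Sancetta, A. and S. Satchell (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory 20*, 535–562.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Annals of Statistics 12*, 1285–1297.

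Varron, D. (2012). A nonstandard uniform functional limit law for the increments of the multivariate empirical distribution function. arXiv:1201.5515.
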